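# Auditing Fairness Without a Proxy Model: Tight Sublinear Sample Complexity from Conditionally Independent Features

Claude

*Autonomous unpublished manuscript*

## Abstract

When a sensitive attribute is missing, fairness is usually measured with proxy models that guess each person's group. Zhu et al. (2023) argued that weak proxies are enough. We ask whether the auditor needs to be able to guess at all.

Our auditor sees a binary classifier's output and two raw categorical features, such as first and last name, each with $L$ possible values. It has no attribute labels, census table or trained proxy. We assume that there are $M$ groups of non-negligible size, that the features are informative about the group, and that the features and the output are mutually independent given the group. For arbitrary unknown feature frequencies, estimating the largest gap in acceptance rates to accuracy $\alpha$ takes

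$$\Theta\Big(\min\big\{L,\ L^{1-\frac1{4M-3}}\alpha^{-1-\frac1{4M-3}}\big\}+\alpha^{-2}\Big)$$

records. If all frequencies are $O(1/L)$, it takes $\Theta(\min\{L,L^{1-\frac1{2M-1}}\alpha^{-2}\}+\alpha^{-2})$. Constants depend on $M$, the number of features and an informativeness threshold. The lower bounds hold for any fixed number of features, when $\alpha$ and the threshold are below constants depending on $M$.

With frequencies $O(1/L)$ and pseudonymized features, $\Omega(L)$ records are needed before the features give a constant advantage in guessing a person's group. Measuring fairness to a fixed accuracy is then polynomially easier than inferring the attribute.

## 1 Introduction

Group fairness is defined by an attribute that auditors often may not collect. The usual remedy is to predict it from names or addresses. This gives the auditor a tool for profiling the people whom the audit should protect.

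Zhu et al. (2023) proposed a compromise: use three inaccurate proxies, estimate their errors from their agreements, and correct the measured disparity. The proxies must still beat random guessing. Someone must therefore have trained them, and each reveals something about the person it is applied to.

Training them on the audited data is expensive. With two features of $L$ values each, even detecting that a latent group links the features can take $\Omega(L)$ records (Huang et al., 2018). This leaves three questions. (1) Can a disparity be measured from data too small to yield any useful proxy? (2) Exactly how many records are needed? (3) Do further features help?

We answer them for a fixed number of groups, under the independence and informativeness requirements of Section 2.

- *Small samples cannot train a proxy.* If all feature frequencies are $O(1/L)$ and values are pseudonymized, $n$ records improve any guess of a person's group by $O(n/L)$ (Theorem 3.1).
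- *Small samples can measure fairness.* Algorithm 1 passes the classifier's outputs along chains of people who share a feature value. It recovers the distribution of group acceptance rates from $o(L)$ records (Theorem 4.3).
- *The bounds are tight.* We determine the sample complexity up to constants, jointly in the alphabet size, the accuracy and the largest feature frequency (Theorem 5.2). Additional features do not change it.

| Task, at fixed small accuracy | Records, $M=2$ | Records, general $M$ |
|---|---|---|
| Audit, arbitrary frequencies | $\Theta(L^{4/5})$ | $\Theta(L^{1-1/(4M-3)})$ |
| Audit, frequencies $O(1/L)$ | $\Theta(L^{2/3})$ | $\Theta(L^{1-1/(2M-1)})$ |
| Guess a group from pseudonyms, frequencies $O(1/L)$ | $\Omega(L)$ | $\Omega(L)$ |

Section 2 gives the model, and Section 3 explains why a proxy cannot be trained. Section 4 presents the algorithm, and Section 5 the lower bound. Sections 6 and 7 discuss related work and limitations. Proofs are in the Appendix.

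## 2 Preliminaries

Each person has a hidden group $A\in[M]$, a classifier output $F=f(X)\in\{0,1\}$, and features $U_1,\dots,U_C\in[L]$. Here $M,C\ge2$ and $L\ge M$. The auditor observes $n$ independent copies of $(F,U_1,\dots,U_C)$. Write $p_a=\mathbb P(A=a)$ and $h_a=\mathbb P(F=1\mid A=a)$.

**Definition 2.1 (Fairness profile and disparity).** The fairness profile is the probability measure $\mu=\sum_ap_a\delta_{h_a}$. The disparity is $\Delta=\max_ah_a-\min_ah_a$.

The demographic parity metric of Zhu et al. is the unweighted average of the pairwise gaps. It equals $\Delta$ for $M=2$ and $2\Delta/3$ for $M=3$. In general it lies between $2\Delta/M$ and $\Delta$.

We compare profiles in the Wasserstein distance $W_1$. If two profiles have all atom weights at least $\beta$, their largest atoms differ by at most $W_1/\beta$, and so do their smallest. Hence

$$|\Delta-\Delta'|\le 2W_1(\mu,\mu')/\beta. \tag{1}$$

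**Requirement 2.2 (Independence).** The variables $F,U_1,\dots,U_C$ are mutually independent given $A$.

The features may have different distributions. The independence of $F$ is a common assumption in the proxy literature (Awasthi et al., 2021). The local calibration of Zhu et al. is designed to avoid it, but we need it.

**Requirement 2.3 (Informativeness).** For some $\beta>0$, every $p_a\ge\beta$, and for every feature $c$ and function $x:[M]\to\mathbb R$,

$$\mathbb E\big[(\mathbb E[x(A)\mid U_c])^2\big]\ge\beta\,\mathbb E[x(A)^2].$$

This holds whenever a weak proxy *exists*. If some $g(U_c)$ has a transition matrix with least singular value $s$, Jensen's inequality gives the display with constant $s^2\min_ap_a$. The auditor is not given $g$.

**The class of populations.** For an integer $1\le D\le L/2$, let $\mathcal P(L,D)$ contain the populations that satisfy both requirements and have $\mathbb P(U_c=u)\le1/D$ for all $c,u$. The case $D=1$ places no restriction on frequencies.

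The auditor knows $M,\beta,L,D$. Let $n^*(\alpha)$ be the least $n$ for which some estimator satisfies $\mathbb P(|\widehat\Delta-\Delta|\le\alpha)\ge2/3$ throughout $\mathcal P(L,D)$. The symbols $\lesssim$ and $\asymp$ hide constants depending only on $M,C,\beta$. The rate that will appear is

$$\psi(n)=\left[\frac1n\left(\frac{L^2}{n\max\{n,D\}}\right)^{2M-2}\right]^{\frac1{4M-2}}.$$

## 3 Small Samples Cannot Train a Proxy

To *pseudonymize* the data, rename the values of each feature by an independent, secret, uniformly random permutation of $[L]$. This models an auditor with no outside knowledge of what the values mean.

**Theorem 3.1 (Limit on attribute inference).** Fix a population in $\mathcal P(L,D)$ and let $n\le L$. An attacker knows the population, the $n$ pseudonymized records, and the true groups of persons $2,\dots,n$. Any guess $\widehat A_1$ of the first person's group satisfies

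$$\mathbb P(\widehat A_1=A_1)\le\sum_{k\in\{0,1\}}\max_a\mathbb P(A=a,F=k)+\frac{Cn}{D}.$$

The sum is the accuracy available from the classifier's output alone. When $D\asymp L$ and $n=o(L)$, the features add a vanishing amount to it. This is true even if the original features determine $A$ exactly.

## 4 Shared Values Suffice

When $n\ll D$, almost everyone has a unique first name and a unique last name. A few people share one, and their outputs are correlated through their groups. The size of this correlation depends on both the disparity and the unknown quality of the feature. Longer chains, alternating between the two features, separate these effects.

### 4.1 Proposed Algorithm

Let $R=2M-1\le n\le L$, and set

$$m=\lfloor n/R\rfloor,\qquad \rho=\min\{1,m/D\},\qquad\lambda=\frac{\beta^3m}{8L\rho}\le1.$$

Let $c(r)=1$ for odd $r$ and $c(r)=2$ for even $r$. A *word* is $w=(s;d_s,\dots,d_t)$, with $1\le s\le t\le R$ and each $d_r\in\{0,1\}$.

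A *chain model* consists of rates $h\in[0,1]^M$, a probability vector $p$ with entries at least $\beta$, and symmetric $M\times M$ matrices $K_1,K_2$ with $\lambda I\preceq K_c\preceq I$. Put $H=\operatorname{diag}(h)$ and $e=(\sqrt{p_a})_a$. The model assigns to each word the moment

$$\theta_w=e^\top H^{d_t}K_{c(t-1)}H^{d_{t-1}}\cdots K_{c(s)}H^{d_s}e .$$

> **Algorithm 1 (Chain audit).**
> 1. Split the records into layers $1,\dots,R$ of size $m$, discarding the remainder.
> 2. For each word $w$, compute scores $z_i$, with the convention $0^0=1$.
>    - In layer $s$, set $z_i=F_i^{d_s}$.
>    - For $r=s,\dots,t-1$ and $i$ in layer $r+1$, average the scores of the people in layer $r$ who share $i$'s value of feature $c(r)$. Use $0$ if there are none. Multiply by $F_i^{d_{r+1}}$ to get $z_i$.
>    - Let $\widehat\theta_w$ be $\rho^{-(t-s)}$ times the mean score in layer $t$.
> 3. Choose a chain model minimizing $\max_w|\theta_w-\widehat\theta_w|$.
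> 4. Output its profile $\widehat\mu$ and its disparity $\widehat\Delta$.

The algorithm uses only equality of feature values, so it runs unchanged on pseudonyms. For fixed $M$, Step 2 takes linear time with hashing. Step 3 has $O(M^2)$ variables, whatever $n$ and $L$ are.

**Theorem 4.1 (Closed form and variance).** For each population in $\mathcal P(L,D)$, there is a chain model with the true $h$ and $p$ such that, for every word,

$$\mathbb E\widehat\theta_w=\theta_w,\qquad\operatorname{Var}(\widehat\theta_w)\le\frac{4R}{\beta^2m\,\rho^{2M-2}}.$$

**Case Study.** Let $M=2$, and form the $2\times2$ matrices $N_j[d,d']=\theta_{(1;d,j,d')}$ for $j=0,1$. If $h_1\ne h_2$, then $e$ and $He$ are independent. So $N_j=X^\top H^jY$ for invertible matrices $X,Y$, and the two acceptance rates are the roots of $\det(N_1-xN_0)=0$. The unknown feature qualities cancel. With even frequencies there are about $n^3/L^2$ chains of three people, which explains the threshold $L^{2/3}$.

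### 4.2 Theoretical Guarantee

In general, $H,K_1,K_2$ do not commute, and the moments need not determine them. Acceptance rates may also be arbitrarily close. The profile can be recovered stably all the same.

**Theorem 4.2 (Stability).** If two chain models satisfy $|\theta_w-\theta'_w|\le\sigma$ for all words, then

$$W_1(\mu,\mu')\le16\sqrt M\,\big(\sigma\lambda^{-(2M-2)}\big)^{\frac1{2M-1}}.$$

**Theorem 4.3 (Sublinear audit).** For $2M-1\le n\le L$, Algorithm 1 satisfies $\mathbb E\,W_1(\widehat\mu,\mu)\lesssim\psi(n)$ throughout $\mathcal P(L,D)$. The same bound holds for $\mathbb E|\widehat\Delta-\Delta|$.

For $D\asymp L$ and fixed $\alpha$, the audit thus needs $n\lesssim L^{1-1/(2M-1)}$ records. At that sample size, Theorem 3.1 bounds the attacker's advantage by $O(L^{-1/(2M-1)})$.

Once $n$ is a large multiple of $L$, proxies can be learned and standard methods apply.

**Theorem 4.4 (Linear regime).** There is $k_0=k_0(M,\beta)$ such that, for $n\ge k_0L$, some estimator satisfies $\mathbb E\,W_1(\widehat\mu,\mu)\lesssim n^{-1/2}$ and $\mathbb E|\widehat\Delta-\Delta|\lesssim n^{-1/2}$ throughout $\mathcal P(L,D)$.

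The estimator in this last theorem uses exhaustive search.

## 5 No Audit Can Use Fewer Records

**Theorem 5.1 (Lower bound).** There are positive constants $\alpha_0,\beta_0$ depending only on $M$, and $c_0,L_0$ depending only on $M,C$, with the following property. Suppose

$$\beta\le\beta_0,\qquad L\ge L_0,\qquad n\le c_0L,\qquad\alpha\le\min\{\alpha_0,c_0\psi(n)\}.$$

Then no estimator has $\mathbb P(|\widehat\Delta-\Delta|\le\alpha)\ge2/3$ throughout $\mathcal P(L,D)$.

**Insights.** We build two random populations whose disparities differ, but which look identical on every tree of fewer than $2M-1$ people linked by shared values. We then hide the larger informative trees among coincidences caused by frequent, uninformative values. This second step is what moves the exponent from $1-\frac1{2M-1}$ to $1-\frac1{4M-3}$.

**Theorem 5.2 (Sample complexity).** Fix $M,C\ge2$ and $\beta\le\beta_0$. For all $L\ge M$, integers $1\le D\le L/2$, and $0<\alpha\le\alpha_0$,

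$$\boxed{\ n^*(\alpha)\asymp\min\Big\{L,\ \ L^{1-\frac1{4M-3}}\alpha^{-1-\frac1{4M-3}},\ \ (L^2/D)^{1-\frac1{2M-1}}\alpha^{-2}\Big\}+\alpha^{-2}.\ }$$

Taking $D=1$ and $D\asymp L$ gives the two formulas in the abstract.

**Guidelines for Practitioners.**

- Two features already attain the optimal order. One feature cannot identify $\Delta$. For example, let $A=\pm1$ be uniform, with $U_1=\pm1$, $\mathbb E[U_1\mid A]=\gamma A$ and $\mathbb E[2F-1\mid A]=\Delta A$. The observed law depends only on $\gamma\Delta$.
- If $\alpha$ is below a small multiple of $L^{-1/(4M-2)}$, order $L$ records are unavoidable in the worst case. The saving applies to audits of moderate precision.
- To audit equal opportunity, run the algorithm on people with a positive true label. Both requirements must then hold in that subpopulation.

## 6 Related Work

**Fairness with Missing Attributes.** Existing audits typically use external information about groups. This may be a proxy model (Chen et al., 2019; Awasthi et al., 2021; Zhu et al., 2023), an auxiliary data set (Kallus et al., 2022), or group probabilities (McCartan et al., 2023; Kurbucz, 2026). Osoba et al. (2026) protect such information with cryptography and differential privacy. We use none of it, at the price of Requirement 2.2. Borrowing observations from matching records is inspired by the nearest-neighbor step in Zhu et al.

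**Latent Variable Models.** Identification from three conditionally independent views is classical (Kruskal, 1977; Allman et al., 2009), as is the eigenvalue method used in our case study and in Theorem 4.4 (Hu, 2008; Anandkumar et al., 2012). Tang et al. (2026) study optimal estimation of the whole multiview distribution.

The closest benchmark is Huang et al. (2018). They learn low-rank $L\times L$ probability matrices from $O(L)$ samples, and show that even testing rank one against rank two needs $\Omega(L)$. We show that the mixing distribution of a third, binary view escapes this barrier, and by exactly how much.

The exponent $1/(4M-2)$ is familiar from finite mixtures (Heinrich and Kahn, 2018; Wu and Yang, 2020). When $K_1=K_2=I$, Theorem 4.2 is a moment comparison inequality of the kind proved by Wu and Yang. Its proof is a quantitative form of the dimension-growth argument for weighted automata (Schützenberger, 1961).

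**Sublinear Estimation.** Kong and Valiant (2018) use chains of samples to estimate how well a linear model could predict, with too few samples to fit it. Their work is the closest precedent for our separation, and they also use path statistics. Our lower bound borrows paired perturbations from Paninski (2008), and masking by frequent values from closeness testing (Batu et al., 2013; Chan et al., 2014). To our knowledge, Theorems 4.2, 4.3, 5.1 and 5.2 are new.

## 7 Conclusions and Discussions

Under conditional independence, a classifier's disparity can be measured with no proxy model and with sublinear data. When feature frequencies are $O(1/L)$, those data are too few to train a useful proxy.

The results have limits. The audit recovers the distribution of acceptance rates, but does not name the groups. For $M\ge4$ it estimates the largest gap, and we do not claim the same rate for the unweighted average gap. Requirement 2.2 will generally fail if the classifier uses the two features. Our constants are not optimized, and we report no experiments.

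**Ethics Statement.** Theorem 3.1 is an average guarantee and is weaker than differential privacy. It does not protect people with common feature values, or protect against an attacker who can undo the pseudonyms. Whether the latent group is the legally protected one is a modeling assumption that these data cannot confirm.

# Appendix

## A Proofs of the Inference Limit and the Upper Bounds

Matrix norms are operator norms unless marked $F$ for Frobenius. We use two standard facts.

First, $W_1(\mu,\mu')$ is the supremum of $|\int g\,d\mu-\int g\,d\mu'|$ over 1-Lipschitz $g$ on $[0,1]$ with $g(0)=0$. In our notation, $\int g\,d\mu=e^\top g(H)e$.

Second, for such $g$, symmetric $H,H'$ with spectra in $[0,1]$, and any matrix $Q$,

$$\|Qg(H)-g(H')Q\|_F\le\|QH-H'Q\|_F. \tag{2}$$

Indeed, in eigenbases the two sides have entries $Q_{ij}(g(h_j)-g(h_i'))$ and $Q_{ij}(h_j-h_i')$.

### A.1 Proof of Theorem 3.1

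Modify the attacker's view as follows. Whenever person 1 shares a value of feature $c$ with another person, replace person 1's pseudonym for that feature by a uniform symbol unused by persons $2,\dots,n$. The view changes with probability at most $Cn/D$.

Condition on all original records, all groups, and the other people's pseudonyms. Person 1's modified pseudonyms are then independent and uniform over the unused symbols, whether or not a replacement occurred. So the modified view is independent of $A_1$ given $F_1$. A guess based on it succeeds with probability at most $\sum_k\max_a\mathbb P(A=a,F=k)$. ∎

### A.2 Proof of Theorem 4.1

Identify $L^2(p)$ with $\mathbb R^M$ by $x\mapsto(\sqrt{p_a}\,x(a))_a$. The constant function becomes $e$, and multiplication by $h$ becomes $H$.

**The operators.** Fix a feature $U=U_c$, and write

$$q_u=\mathbb P(U=u),\qquad\bar x(u)=\mathbb E[x(A)\mid U=u],\qquad\omega_u=1-(1-q_u)^m.$$

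Define $(\widetilde K_cx)(a)=\mathbb E[\omega_U\bar x(U)\mid A=a]$. Then

$$\langle x,\widetilde K_cx'\rangle=\sum_uq_u\omega_u\bar x(u)\bar x'(u),$$

so $\widetilde K_c$ is symmetric. Since $\omega_u\le\rho$, Jensen's inequality gives $\widetilde K_c\preceq\rho I$.

For a lower bound, let $\|x\|=1$, so that $\bar x(u)^2\le1/\beta$. Values with $q_u<\beta^2/(2L)$ contribute at most $\beta/2$ to $\sum_uq_u\bar x(u)^2$. By Requirement 2.3, the other values contribute at least $\beta/2$. Each of them has $\omega_u\ge m\beta^2/(4L)$, because $m\le L$. Thus $\widetilde K_c\succeq(\beta^3m/8L)I$, and $K_c=\widetilde K_c/\rho$ satisfies $\lambda I\preceq K_c\preceq I$.

**The mean.** Fix a word. Let $\mathcal F_r$ be generated by layers $1,\dots,r$. For a person $i$ in layer $r$, put $x_r(a)=\mathbb E[z_i\mid A_i=a,\mathcal F_{r-1}]$. Then $x_s=H^{d_s}e$.

Take $U=U_{c(r)}$, and let $v_r(u)$ be the average score in layer $r$ among people with value $u$, or $0$ if there are none. Requirement 2.2 gives

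$$x_{r+1}=H^{d_{r+1}}y_r,\qquad y_r(a)=\sum_u\mathbb P(U=u\mid A=a)\,v_r(u).$$

Given $\mathcal F_{r-1}$, a person's score depends only on their output and on feature $c(r-1)\ne c(r)$. It is therefore independent of their value of $U$ given their group. Hence $\mathbb E[v_r(u)\mid\mathcal F_{r-1}]=\omega_u\bar x_r(u)$, and

$$y_r=\widetilde K_{c(r)}x_r+\zeta_r,\qquad\mathbb E[\zeta_r\mid\mathcal F_{r-1}]=0. \tag{3}$$

Iterating proves $\mathbb E\widehat\theta_w=\theta_w$. It also shows that the expected score in layer $r$ is at most $\rho^{r-s}$.

**The variance.** Work conditionally on $\mathcal F_{r-1}$. Delete person $i$ from layer $r$, and suppose that their value is $u$. This changes $v_r(u)$ by $(z_i-v_r^{-i}(u))/(N+1)$, where $N\sim\operatorname{Bin}(m-1,q_u)$ counts the others with that value.

Scores lie in $[0,1]$, so the squared numerator is at most $z_i+v_r^{-i}(u)$. Given $u$ and $N$, its expectation is at most $2\bar x_r(u)$. Also

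$$\mathbb E(N+1)^{-2}\le2\,\mathbb E\frac1{(N+1)(N+2)}\le\frac2{m^2q_u^2},$$

so $q_u^2\,\mathbb E(N+1)^{-2}\le\min\{q_u^2,2/m^2\}\le2\rho^2/m^2$.

Since $\mathbb P(U=u\mid A=a)\le q_u/\beta$, the Efron–Stein inequality yields

$$\operatorname{Var}(y_r(a)\mid\mathcal F_{r-1})\le\frac{4\rho^2}{\beta^2m}\sum_uq_u\bar x_r(u).$$

The last sum is the conditional mean score in layer $r$. Therefore $\mathbb E\|\zeta_r\|^2\le4\rho^{2+r-s}/(\beta^2m)$.

By (3), the error of the final mean score is a sum of orthogonal martingale differences. The term from $\zeta_r$ passes through $t-r-1$ operators of norm at most $\rho$. Its variance is therefore at most

$$\rho^{2(t-r-1)}\cdot\frac{4\rho^{2+r-s}}{\beta^2m}\le\frac{4\rho^{t-s}}{\beta^2m}.$$

Sampling in the last layer adds at most $\rho^{t-s}/m$. There are at most $R$ terms. Divide by $\rho^{2(t-s)}$ and use $t-s\le2M-2$. ∎

### A.3 Proof of Theorem 4.2

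We may assume $\sigma>0$, by taking a limit otherwise. Set

$$\eta=4(\sigma\lambda^{-(R-1)})^{1/R},\qquad\Lambda_r=\Big(\frac4{\eta\lambda}\Big)^{r-1},\qquad\text{so that}\quad\sigma\Lambda_R=\frac\eta4 .$$

If $\eta>1$ the claim is trivial, so assume $\eta\le1$.

Work in $\mathbb R^M\oplus\mathbb R^M$, with $\mathbf H=H\oplus H'$, $\mathbf K_c=K_c\oplus K'_c$ and $\mathbf e=(e,e')$. Let $\ell(x)=\langle(e,-e'),x\rangle$. Both $\mathbf e$ and $\ell$ have norm $\sqrt2$. Define finite sets of vectors by

$$\mathcal Y_1=\{\mathbf e\},\qquad\mathcal X_r=\mathcal Y_r\cup\mathbf H\mathcal Y_r,\qquad\mathcal Y_{r+1}=\{\mathbf e\}\cup\mathbf K_{c(r)}\mathcal X_r.$$

For $r\le R$ and $x\in\mathcal X_r$, the number $\ell(x)$ equals $\theta_w-\theta'_w$ for some word. So $|\ell(x)|\le\sigma$. The *cost* of a vector over one of these sets is the least $\ell_1$ norm of coefficients that represent it as a linear combination of the set.

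**Growing a subspace.** We construct subspaces $S_r$ of dimension $r$ whose unit vectors have cost at most $\Lambda_r$ over $\mathcal Y_r$. Start with $S_1=\operatorname{span}(\mathbf e)$. Let $P$ be the orthogonal projection onto $S_r$, and stop if

$$\|(I-P)\mathbf e\|\le\eta\qquad\text{and}\qquad\|(I-P)\mathbf HP\|\le\eta. \tag{4}$$

Otherwise there is a vector $y$ with $\|(I-P)y\|>\eta$, where $y=\mathbf e$ or $y=\mathbf Hv$ for a unit vector $v\in S_r$. Over $\mathcal X_r$, the vector $y$ costs at most $\Lambda_r$, and $Py$ costs at most $\sqrt2\Lambda_r$. Every unit vector of $S'=S_r+\operatorname{span}(y)$ thus costs at most

$$\Lambda_r+(1+\sqrt2)\Lambda_r/\eta\le4\Lambda_r/\eta.$$

Put $S_{r+1}=\mathbf K_{c(r)}S'$. Since $\|\mathbf K_{c(r)}^{-1}\|\le1/\lambda$, its unit vectors cost at most $\Lambda_{r+1}$ over $\mathcal Y_{r+1}$.

**The construction stops.** Suppose it has not stopped by step $R$. At that step $S'$ has dimension $2M$, so it is the whole space. Then $\|\ell\|\le4\sigma\Lambda_R/\eta=1$, a contradiction. So (4) holds at some step $r\le R$.

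**Conclusion.** The matrix $(I-P)\mathbf HP$ has rank at most $M$. For symmetric $Z$ we have $\|PZ-ZP\|_F^2=2\|(I-P)ZP\|_F^2$. Applying (2) with $Q=P$ therefore gives

$$\|(I-P)g(\mathbf H)P\|\le\|(I-P)\mathbf HP\|_F\le\sqrt M\,\eta.$$

As $\|g(\mathbf H)\|\le1$, the vector $g(\mathbf H)\mathbf e$ lies within $(\sqrt{2M}+1)\eta$ of $S_r$. Its projection onto $S_r$ costs at most $\sqrt2\Lambda_R$. Hence

$$\Big|\int g\,d\mu-\int g\,d\mu'\Big|=|\ell(g(\mathbf H)\mathbf e)|\le\sqrt2\,\sigma\Lambda_R+\sqrt2(\sqrt{2M}+1)\eta\le4\sqrt M\,\eta.\qquad∎$$

### A.4 Proof of Theorem 4.3

The fitted and true moments differ by at most $\sigma=2\max_w|\widehat\theta_w-\theta_w|$. The number of words depends only on $M$, so Theorem 4.1 gives $\mathbb E\sigma^2\lesssim1/(m\rho^{2M-2})$. By Theorem 4.2,

$$\mathbb E\,W_1(\widehat\mu,\mu)^{4M-2}\lesssim\lambda^{-(4M-4)}\,\mathbb E\sigma^2\lesssim\frac1m\Big(\frac{\rho L^2}{m^2}\Big)^{2M-2}=\psi(m)^{4M-2}.$$

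Finish with $m\asymp n$, Jensen's inequality and (1). ∎

### A.5 Proof of Theorem 4.4

For maps $g_1,g_2$ from $[L]$ to the probability simplex on $[M]$, define

$$B_c[a,i]=\sqrt{p_a}\,\mathbb E[g_c(U_c)_i\mid A=a],\qquad N_j=\mathbb E[F^jg_1(U_1)g_2(U_2)^\top]=B_1^\top H^jB_2$$

for $j=0,1$. We have $\|B_c\|\le1$ and $B_c\mathbf1=e$.

**Learning proxies.** If $g_c(u)$ is the posterior of $A$ given $U_c=u$, then $B_c=\Gamma_c\operatorname{diag}(e)$. Here $\Gamma_c$ represents the quadratic form in Requirement 2.3, so $\Gamma_c\succeq\beta I$. For this choice, the least singular value of $N_0$ is at least $s=\beta^3$.

Restrict the values of $g_c$ to a fixed finite $s/8$-net of the simplex. Some restricted pair still attains $3s/4$, and there are $e^{O(L)}$ restricted pairs. On half of the data, choose the pair maximizing the least singular value of the empirical $N_0$.

If $n\ge k_0L$, Hoeffding's inequality and a union bound show that all the empirical matrices are within $s/4$ of their means, except with probability $e^{-\Omega(n)}$. On that event, the chosen $N_0$ has least singular value at least $s/4$, and so do $B_1$ and $B_2$.

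**Fitting.** Estimate $N_0,N_1$ on the other half. Choose the closest fit among tuples $(h',p',B'_1,B'_2)$ with $h'\in[0,1]^M$, $p'_a\ge\beta$, $B'_c\mathbf1=e'$, and all singular values of $B'_c$ in $[s/4,1]$. On the event above the truth is feasible. So $\sigma=\max_j\|N_j-N_j'\|$ has conditional expectation $O(n^{-1/2})$.

Put $Q=(B'_1)^{-\top}B_1^\top$. Then $QH^jB_2-(H')^jB_2'=O(\sigma)$ for $j=0,1$. Consequently

$$QH-H'Q=O(\sigma),\qquad Qe-e'=O(\sigma),\qquad Q^\top e'=e.$$

By (2),

$$e^\top g(H)e=e'^\top Qg(H)e=e'^\top g(H')e'+O(\sigma),$$

uniformly in $g$. Thus $W_1\lesssim\sigma$. On the exceptional event use $W_1\le1$, and then apply (1). ∎

## B Proofs of the Lower Bounds

### B.1 Proof of Theorem 5.1

**Step 1: Two moment-matched laws.** Let $x_k=k^2/(4M^2)$ for $k=1,\dots,2M$. The divided-difference weights $1/\prod_{l\ne k}(x_k-x_l)$ alternate in sign and annihilate polynomials of degree at most $2M-2$.

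Normalize their absolute values on odd and on even $k$. This gives probability measures $\nu_0,\nu_1$ on $[0,1]$, each with $M$ atoms, whose moments agree through order $2M-2$. The lengths of their ranges differ by $\delta_M=(M-1)/M^2$.

The two measures share the orthonormal polynomials $\pi_0=1,\pi_1,\dots,\pi_{M-1}$. Choose $\kappa\in(0,1]$, depending only on $M$, with $\kappa\sum_{k\ge1}|\pi_k|\le1/2$ on $[0,1]$.

Set $\alpha_0=\delta_M/10$ and $\tau=5\alpha/\delta_M\le1/2$. Under hypothesis $j$, identify groups with atoms and draw $A\sim\nu_j$. The output $\phi=2F-1$ has conditional probabilities $(1+\tau\phi A)/2$. The two disparities differ by $\tau\delta_M/2>2\alpha$.

**Step 2: Random features.** Let $\varepsilon\in(0,1)$ be a small constant depending on $M,C$, and take $c_0\le\varepsilon/4$. Put

$$B=\max\{D,\lceil n/\varepsilon\rceil\}\le L/2,\qquad b=\lfloor L/(2B)\rfloor\ge L/(4B).$$

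A feature value is a triple $(v,y,s)\in[B]\times[b]\times\{\pm1\}$. Call $(c,v)$ a *block*, $y$ a *position* and $s$ a *sign*.

For each block, independently draw $\vartheta_{cv}\sim\operatorname{Dirichlet}(1/b,\dots,1/b)$. For each block and position, draw an independent uniform vector $\xi_{cvy}\in\{\pm1\}^{M-1}$. These draws fix the population.

Given $A$, generate each feature independently of the output and of the other features. Draw $v$ uniformly, and toss a fair coin to declare the draw *light* or *heavy*.

- For a heavy draw, take $y\sim\vartheta_{cv}$ and a uniform sign.
- For a light draw, take $y$ uniformly and draw $s$ with probabilities $\frac12\big(1+\kappa s\sum_{k\ge1}\xi_{cvy,k}\pi_k(A)\big)$.

Requirement 2.2 holds, and each value has probability at most $1/B\le1/D$.

To check Requirement 2.3, expand $x=x_0+\sum_{k\ge1}x_k\pi_k$, and let $x_+=(x_k)_{k\ge1}$. The sign is uniform given $(v,y)$ and the coin. A draw at $(v,y)$ is light with probability $1/(1+b\vartheta_{cv}(y))$. Therefore

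$$\mathbb E\big[(\mathbb E[x(A)\mid U_c])^2\big]=x_0^2+\frac{\kappa^2}2\,x_+^\top G_cx_+,\qquad G_c=\frac1{Bb}\sum_{v,y}\frac{\xi_{cvy}\xi_{cvy}^\top}{1+b\vartheta_{cv}(y)}.$$

By Jensen's inequality, the diagonal entries of $G_c$ are at least $1/2$. Its off-diagonal part has expected squared Frobenius norm at most $M^2/(Bb)\le4M^2/L$. For $L\ge L_0=1280CM^2$, Markov's inequality gives $G_c\succeq I/4$ for all $c$, with probability at least $0.95$.

Let $\beta_0$ be the minimum of $\kappa^2/8$ and the atom weights of $\nu_0,\nu_1$. Under either hypothesis, the population then lies in $\mathcal P(L,D)$ with probability at least $0.95$. From now on we average over $\vartheta$ and $\xi$.

**Step 3: The graph of shared blocks.** Join each person to their $C$ blocks. Counting cycles by the number $N$ of people on them gives

$$\mathbb P(\text{the graph has a cycle})\le\sum_{N\ge2}(Cn/B)^N\le\sum_{N\ge2}(C\varepsilon)^N. \tag{5}$$

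Two people share a block with probability at most $C/B$. By counting spanning trees, the expected number of components with $N$ people is at most

$$\binom nNN^{N-2}(C/B)^{N-1}\le3n\,(3Cn/B)^{N-1}. \tag{6}$$

Let $\mathcal G$ record all observed blocks and positions. It has the same law under both hypotheses. Given $\mathcal G$, the hidden coins of different blocks are independent. The remaining observations, namely outputs and signs, are thus independent across components.

**Step 4: Light coincidences are hidden.** Suppose a block contains $d$ people, and two specified people have the same position. We claim that

$$\mathbb P(\text{both draws are light}\mid\mathcal G)\le d^2/b. \tag{7}$$

Let $T$ be the set of heavy draws in the block, with $n_y$ of them at position $y$. By the Dirichlet moment formula, the joint probability of $T$ and the observed positions is

$$2^{-d}\,b^{-(d-|T|)}\,\frac{\prod_y(1/b)^{\overline{n_y}}}{|T|!},$$

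where $z^{\overline k}=z(z+1)\cdots(z+k-1)$. Changing the two specified draws from light to heavy multiplies this by

$$b^2\,\frac{(1/b+n_y)(1/b+n_y+1)}{(|T|+1)(|T|+2)}\ge\frac b{d^2}.$$

This change is injective, which proves (7).

**Step 5: Expansion on a tree.** Consider a tree component with $N$ people. Let $l_{ic}$ indicate a light draw, and let $\xi_{ic}$ be the vector at person $i$'s block and position for feature $c$. Under hypothesis $j$, the density of outputs and signs relative to the uniform law is

$$P_j=\mathbb E\left[\prod_i\int(1+\tau\phi_ix)\prod_c\Big(1+\kappa s_{ic}l_{ic}\sum_{k\ge1}\xi_{ic,k}\pi_k(x)\Big)d\nu_j(x)\ \middle|\ \mathcal G\right].$$

The expectation is over the coins and $\xi$, with the outputs and signs held fixed. Each factor in the integrand is at least $1/2$, so $P_j\ge2^{-(C+1)N}$.

Expand the products. A term is indexed by $d_i\in\{0,1\}$, which selects the factor $\tau\phi_ix$, and by $k_{ic}\in\{0,\dots,M-1\}$, where $0$ selects the constant. There are $(2M^C)^N$ terms. Each has absolute value at most

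$$\tau^{\sum_id_i}\;\mathbb P(l_{ic}=1\text{ whenever }k_{ic}\ge1\mid\mathcal G).$$

Take a term that differs between the hypotheses. It is nonzero under at least one of them. By moment matching, some person $i_0$ has $d_{i_0}+\sum_ck_{i_0c}\ge2M-1$. Root the tree at $i_0$, and select people recursively, starting with $i_0$.

Suppose $i$ is selected and has $k_{ic}\ge1$ at a child block. The variable $\xi_{ic,k_{ic}}$ has mean zero, so it must occur again in the term. Thus some child $i'$ of that block has the same position as $i$ and satisfies $k_{i'c}=k_{ic}$. Select one such $i'$.

For a selected $i\ne i_0$, let $c_i$ be the feature of its parent block. The polynomial $\pi_k$ is orthogonal to all polynomials of lower degree under both measures. Since the term is nonzero under one of them,

$$k_{ic_i}\le d_i+\sum_{c\ne c_i}k_{ic}.$$

Apply this from the leaves to the root. It gives

$$\sum_{i\text{ selected}}d_i\ \ge\ d_{i_0}+\sum_ck_{i_0c}\ \ge\ 2M-1.$$

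So the term contains at least $2M-1$ factors of $\tau$, and at least $2M-1$ people are selected.

The selected people other than $i_0$ have distinct parent blocks. In each of these blocks, the term requires two specified draws at one position to be light. By (7) and independence across blocks, its absolute value is at most $\tau^{2M-1}(N^2/b)^{2M-2}$.

It follows that $P_0=P_1$ when $N<2M-1$. For larger $N$, there is a constant $A_1=A_1(M,C)$ such that

$$\operatorname{KL}(P_0\|P_1)\le\frac{\max|P_0-P_1|^2}{\min P_1}\le A_1^N\,\tau^{4M-2}\,b^{-(4M-4)}. \tag{8}$$

**Wrap-up.** Choose $\varepsilon$ so that (5) is at most $1/10$ and $3CA_1\varepsilon\le1/2$. By (6) and (8), the expected sum of divergences over tree components is at most a constant times

$$n\Big(\frac nB\Big)^{2M-2}\tau^{4M-2}\Big(\frac BL\Big)^{4M-4}=n\,\tau^{4M-2}\Big(\frac{nB}{L^2}\Big)^{2M-2}.$$

Since $B\le2\max\{n,D\}/\varepsilon$, this is at most a constant times $(\alpha/\psi(n))^{4M-2}$. These constants depend only on $M,C$. For small enough $c_0$, the expected sum is at most $1/50$.

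Apply Pinsker's inequality conditionally on $\mathcal G$ when the graph is a forest, and then Jensen's inequality. The two laws of the data are within total variation $1/10+1/10=1/5$.

An estimator with the stated accuracy would identify the hypothesis with probability at least $0.95\cdot\frac23$ under each law. That requires total variation at least $4/15$, a contradiction. ∎

### B.2 Proof of Theorem 5.2

Let $N$ be the real solution of $\psi(N)=\alpha$. It is the smaller of the last two terms inside the theorem's minimum, and $N\ge1$. Also $\psi(kn)\le k^{-1/2}\psi(n)$ for all $k\ge1$.

**Upper bound.** Take a large constant $k$. If $\lceil kN\rceil\le L$, then $\lceil kN\rceil$ records suffice, by Theorem 4.3 and Markov's inequality. Otherwise $L\lesssim\min\{L,N\}$, and Theorem 4.4 shows that $O(L+\alpha^{-2})$ records suffice.

**Lower bound.** For $L\ge L_0$, Theorem 5.1 gives $n^*(\alpha)\gtrsim\min\{L,N\}$.

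For the remaining term, take $p_a=1/M$. Let each feature be uniform on a set of $\lfloor L/M\rfloor$ values determined by the group, with disjoint sets for different groups. Every frequency is at most $2/L$, so the population lies in $\mathcal P(L,D)$.

Compare the rates $h\equiv1/2$ with the same rates except that $h_1=1/2+3\alpha$. The disparities differ by $3\alpha$, and the divergence per record is $O(\alpha^2)$. Hence $n^*(\alpha)\gtrsim\alpha^{-2}$. This bound also covers $L<L_0$, where the minimum is bounded by a constant. ∎
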